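# Pointwise oracle rates for the shape-constrained quantile LASSO in panel data models with changepoints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A price curve observed at $n$ strikes on $T$ dates is estimated by the quantile fused LASSO under arbitrage-free shape constraints. For fixed $T$ and a fixed basis, Maciak (2019) obtained the rate $\sqrt{\log n/n}$. A finite-sample bound is proved here which holds at each date, for every $T$, and allows the dimension $p$ of the basis to grow. In the original setting it removes the logarithm. Under weak serial dependence, at distance $d$ from the ends of a constant phase, the suitably tuned estimate has error of order at most $\min\{\sqrt{p/(nd)},\,(nd)^{-2/5}\}$. Thus the penalty pools the dates of an unknown phase, and the convexity constraint caps the cost of a large basis. In the middle of a phase this is the minimax rate even for an oracle that knows the changepoints. No moments of the errors are needed, and the number and sizes of the changes are unrestricted.

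## 1. Introduction

A call price is a non-increasing convex function of the strike, and this function changes over time. Maciak [1] estimates it by combining a basis expansion, the quantile loss, linear shape constraints and a group fused penalty. The main theorem of [1] gives the rate $\sqrt{\log n/n}$ at each date when the number of dates and the basis are fixed. This rate shows no benefit from the penalty or the constraints, since an unconstrained fit to a single date does at least as well. The present paper proves that the estimator gains from both at once, and that the combined gain is optimal.

On the theoretical side, shrinkage estimation of breaks in parametric panel models is studied in [2] for means and in [3] for quantiles. Bounds on the total error of fused estimators are given in [4] and [5] for the quantile loss, and in [6] for curves in metric spaces. The closest results concern the error at a single position. For a scalar sequence, Zhang [7] and Zhang and Chatterjee [8] obtain the bound $d^{-1/2}+\lambda^{-1}+\lambda/m$, up to logarithms or iterated logarithms. Here $m$ is the length of the phase, $d$ is the distance to its ends and $\lambda$ is the penalty level. The quantile loss is covered by [8], and Ghoshal and Chatterjee [9] treat arbitrary scalar quantile signals. These arguments use the ordering of the real line. For vectors, Theorem 4.1 of [7] treats unconstrained Gaussian means, with the weaker term $\lambda^{-1/2}$ in place of $\lambda^{-1}$.

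Our bound has the form of the scalar one, without logarithms, for quantile regression vectors restricted to any closed convex set. Its main feature is that convexity of the price curve removes the dimension from the bound. The rate $N^{-2/5}$, familiar from convex regression with $N$ observations [10], is reached at a single date with $N=nd$.

On the practical side, [1] suggests that the number of spline knots matters little because the constraints regularize the fit. Our result proves a precise version of this suggestion.

Section 2 defines the estimator and Section 3 states the main theorem. Section 4 applies it to spline price functions and gives a matching lower bound. The main proofs are in the appendices.

## 2. Constrained quantile fused LASSO

Let $x_1<\dots<x_n$ be deterministic strikes and $\varphi_1,\dots,\varphi_p$ a basis. Put $\mathbf x_i=(\varphi_1(x_i),\dots,\varphi_p(x_i))^\top$ and $P_\beta=\sum_j\beta_j\varphi_j$. The model is
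$$
Y_{ti}=\mathbf x_i^\top\beta_t^*+\varepsilon_{ti},\qquad t=1,\dots,T,\quad i=1,\dots,n. \tag{1}
$$
A *phase* is a maximal interval of dates on which $\beta_t^*$ is constant. Throughout, $\|\cdot\|$ is the Euclidean norm.

Let $\tau\in(0,1)$, $\rho_\tau(y)=y(\tau-\mathbb I\{y<0\})$ and $\lambda\ge0$. Given a closed convex set $\mathcal K\subset\mathbb R^p$, the estimate $(\widehat\beta_1,\dots,\widehat\beta_T)$ is any minimizer over $\mathcal K^T$ of
$$
\sum_{t=1}^T\sum_{i=1}^n\rho_\tau(Y_{ti}-\mathbf x_i^\top\beta_t)+n\lambda\sum_{t=2}^T\|\beta_t-\beta_{t-1}\|. \tag{2}
$$
Besides $\mathcal K=\mathbb R^p$, two choices are of particular interest:
$$
\mathcal K_\infty=\{\beta:\ P_\beta'(x_i)\le0,\ P_\beta''(x_i)\ge0\ \text{ for all } i\},
$$
$$
\mathcal K_B=\{\beta\in\mathcal K_\infty:\ 0\le P_\beta(x_i)\le B\ \text{ for all } i\}.
$$
The first gives the estimator of [1]. The second adds a further no-arbitrage restriction: a call has a nonnegative price which cannot exceed an upper bound $B$ for the price of the underlying asset.

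## 3. Panel data model with many dates and a large basis

Fix a date $t$ and an interval of dates $S=[t_-,t_+]\ni t$ on which $\beta_s^*$ equals some $\beta^*\in\mathcal K$. One may take the phase of $t$ or any shorter interval. Put
$$
m=|S|,\qquad d=1+\min\{t-t_-,\ t_+-t\}.
$$
Nothing will be assumed about the data outside $S$. For $s\in S$ define the convex function
$$
\ell_s(v)=\frac1n\sum_{i=1}^n\big[\rho_\tau(\varepsilon_{si}-\mathbf x_i^\top v)-\rho_\tau(\varepsilon_{si})\big].
$$
As in [7, 8], we freeze the parameters outside an interval $W\subset S$ at arbitrary values. In the variables $v_s=\beta_s-\beta^*$, the objective (2) divided by $n$ becomes, up to an additive constant,
$$
\Phi(v)=\sum_{s\in W}\ell_s(v_s)+\lambda\sum_{s=2}^T\|v_s-v_{s-1}\|.
$$
For a finitely supported sequence let $V(v)=\sum_{s\in\mathbb Z}\|v_s-v_{s-1}\|$, so that $\max_s\|v_s\|\le V(v)/2$. Write $v1_I$ for the sequence equal to $v$ on $I$ and to zero elsewhere. The following two comparisons take the place of the Karush–Kuhn–Tucker conditions.

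**Lemma 1.** *Let $0\in\mathcal C\subset\mathbb R^p$ and let $\theta$ minimize $\Phi$ over $\mathcal C^W$. For every interval $I=[a,b]\subset W$ and every $s_0\in I$:*

*(a)* $\ \sum_{s\in I}\ell_s(\theta_s)+\lambda V(\theta1_I)\le2\lambda(\|\theta_a\|+\|\theta_b\|)$;

*(b)* $\ \sum_{s\in I}\ell_s(\theta_s)\le\sum_{s\in I}\ell_s(\theta_{s_0})$.

For (a), replace $\theta$ by zero on $I$. This removes the losses and the jumps inside $I$, and increases the jumps across the ends of $I$ by at most $\|\theta_a\|+\|\theta_b\|$ in total. Adding $\lambda(\|\theta_a\|+\|\theta_b\|)$ to both sides of the resulting inequality gives (a). For (b), replace $\theta$ by the constant $\theta_{s_0}$ on $I$. By the triangle inequality, this does not increase the penalty.

**Assumptions:**

- **(B1)** The vectors $(\varepsilon_{si})_{s\in S}$ are independent over $i$. The distribution function $F_i$ of $\varepsilon_{si}$ is the same for all $s\in S$, and $F_i(0)=\tau$. For some $f_0,\eta>0$, $|F_i(y)-F_i(0)|\ge f_0|y|$ whenever $|y|\le\eta$.

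- **(B2)** The eigenvalues of $n^{-1}\sum_i\mathbf x_i\mathbf x_i^\top$ lie in $[c_0,C_0]$, where $c_0>0$.

- **(B3)** There is $\Gamma\ge1$ such that, for every $i$ and all bounded measurable functions $g_s$,
$$
\log\mathbb E\exp\sum_{s\in S}\big[g_s(\varepsilon_{si})-\mathbb Eg_s(\varepsilon_{si})\big]\le\frac\Gamma8\sum_{s\in S}(\sup g_s-\inf g_s)^2 .
$$

- **(B4)** (Optional.) For every $\beta\in\mathcal K$, the points $(x_i,\mathbf x_i^\top\beta)$ lie on the graph of a convex function. Moreover, $n\ge2$, $x_{i+1}-x_i\ge c_1(x_n-x_1)/n$ for some $c_1>0$, and $\max_i|\mathbf x_i^\top\beta^*|\le B$.

Assumption (B3) only measures the serial dependence. By Hoeffding's lemma and the Cauchy–Schwarz inequality, it always holds with $\Gamma=m$. It holds with $\Gamma=1$ for independent errors. By [11], it holds with $\Gamma=(1+\varrho)/(1-\varrho)$ for functions of a stationary Markov chain with absolute spectral gap $1-\varrho$. This includes a Gaussian AR(1) process transformed to have Cauchy marginals.

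For $u\ge1$ and $h>0$ define the rate corresponding to $h$ pooled dates,
$$
\psi(h)=\psi_u(h)=\min\Big\{\Big(\frac{\Gamma p}{nh}\Big)^{1/2},\ \Big(\frac{\Gamma}{nh}\Big)^{2/5}\Big\}+\Big(\frac{\Gamma u}{nh}\Big)^{1/2}. \tag{3}
$$
If (B4) is not assumed, the second entry of the minimum is omitted, the vectors $\mathbf x_i$ need not come from a basis, and $B>0$ is any fixed number. Finally, put
$$
h_\lambda=\min\{h\ge1:\ h\psi(h)\ge\lambda\},
$$
$$
r_0=\inf\big\{\|\beta-\beta^*\|:\ \beta\in\mathcal K,\ \max_i|\mathbf x_i^\top(\beta-\beta^*)|>B\big\}.
$$
The real number $h_\lambda$ measures how many dates the penalty is strong enough to pool. We always have $r_0\ge B/\max_i\|\mathbf x_i\|$, and $r_0=\infty$ for $\mathcal K=\mathcal K_B$.

**Theorem 1.** *Assume (B1)–(B3), with or without (B4). There is a constant $C$, depending only on $f_0,\eta,c_0,C_0,B$ and, under (B4), on $c_1$, with the following property. Let $u\ge1$ and $\lambda\ge0$ satisfy*
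$$
C\{\psi(1)+\lambda/m\}<r_0. \tag{4}
$$
*Then, with probability at least $1-7e^{-u}$, every minimizer of (2) satisfies*
$$
\|\widehat\beta_t-\beta_t^*\|\le C\Big\{\psi(d)+\psi(h_\lambda)+\frac\lambda m\Big\}. \tag{5}
$$
*In particular, if $\lambda=h\psi(h)$ for some $h\in[d,m]$, the error is at most $3C\psi(d)$. For $\mathcal K=\mathcal K_B$, condition (4) holds automatically.*

Consider first the setting of [1], reading the positivity of the density in its Assumption (A1) as a positive lower bound near zero. Take $S=\{t\}$, so that $m=d=\Gamma=1$. With $p$ fixed, bounded regressors and $\lambda_n\to0$, condition (4) holds for large $n$. Hence
$$
\|\widehat\beta_t-\beta_t^*\|_1=O_P(n^{-1/2}+\lambda_n), \tag{6}
$$
whatever the value of $T$ and whatever the serial dependence. The proof in [1] gives $O_P(\delta_n)$ for sequences $\delta_n\to0$ with $n^{-1/2}+\lambda_n=o(\delta_n)$, and its stated rate corresponds to $\delta_n=\sqrt{\log n/n}$. The bound (6) is $o_P(\delta_n)$ for every such sequence.

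Neither term of (6) can be dropped. Take $p=1$, $\mathbf x_i=1$, $\mathcal K=\mathbb R$, $T=2$ and $\beta_1^*<\beta_2^*$. With probability tending to one, $\widehat\beta_1<\widehat\beta_2$, and then $\widehat\beta_1$ is an empirical quantile of level $\tau+\lambda_n$.

The larger gain comes from long phases. For fixed $u$ and $\Gamma$, the right side of (5) is at most a constant times
$$
\sqrt{\frac p{nd}}+\frac p{n\lambda}+\frac\lambda m,
\qquad\text{and under (B4) also}\qquad
(nd)^{-2/5}+(n\lambda)^{-2/3}+\frac\lambda m. \tag{7}
$$
For $n=p=1$ and a bounded parameter interval, the first expression is the bound of [8] without its iterated logarithms. The second expression does not contain $p$.

The model need not be correctly specified. The equality $F_i(0)=\tau$ enters the proof of Theorem 1 only through the inequality in (A.1). It can be replaced by
$$
\sum_i(F_i(0)-\tau)\,\mathbf x_i^\top(\beta-\beta^*)\ge0\qquad\text{for all }\beta\in\mathcal K .
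$$
For continuous $F_i$, this says that $\beta^*$ is the best approximation in $\mathcal K$ under the check loss.

A part of the same proof covers parameters that drift.

**Theorem 2.** *Let $\mathcal K=\mathcal K_B$ and $S=[t-k+1,t+k-1]\subset[1,T]$. Allow $\beta_s^*$ to vary on $S$, with $\beta^*:=\beta_t^*\in\mathcal K$, and put $\omega=\max_{s\in S}\|\beta_s^*-\beta_t^*\|$. Assume (B1)–(B3), with or without (B4), and let every $F_i$ be Lipschitz with constant $f_1$. There is $C$, depending only on $f_1$ and the constants listed in Theorem 1, such that if $\lambda\ge Ck\{\psi(k)+\omega\}$, then with probability at least $1-e^{-u}$ every minimizer of (2) satisfies*
$$
\|\widehat\beta_t-\beta_t^*\|\le C\lambda/k .
$$

## 4. Application to spline price functions

The application in [1] uses quadratic splines, and we do the same. Let $x_i=i/n$, and take the continuously differentiable quadratic splines on $[0,1]$ with knots $j/q$, where $3\le q\le n/3$. Then $p=q+2$. Second derivatives at knots are taken from the left.

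Each interval $(j/q,(j+1)/q]$ contains at least three strikes. Therefore $\mathcal K_\infty$ describes exactly the non-increasing convex splines, and the basis can be chosen orthonormal at the strikes. With this choice $\|\beta\|^2=n^{-1}\sum_iP_\beta(x_i)^2$, so the estimation error is the root mean square pricing error. If $\beta^*\in\mathcal K_B$, then (B2) and (B4) hold with $c_0=C_0=c_1=1$ for both constraint sets.

We also have $\max_i\|\mathbf x_i\|\le C\sqrt p$. Indeed, the Gram matrices of $(1,x,x^2)$ on $k\ge3$ equispaced points of $[0,1]$ are positive definite and have a positive definite limit. So on each knot interval, the largest value of $P_\beta(x_i)^2$ is at most a universal multiple of its average over the at least $n/(2q)$ strikes there.

Let $d_t$ be the value of $d$ when $S$ is the phase of $t$.

**Corollary 1.** *In this spline model, let all $\beta_t^*\in\mathcal K_B$, let every phase have at least $M$ dates, and let (B1) and (B3) hold on each phase with common constants. Take $\lambda=M(\Gamma/(nM))^{2/5}$. Use either $\mathcal K=\mathcal K_B$ with any $q$ as above, or $\mathcal K=\mathcal K_\infty$ with $p\le c(n/\Gamma)^{4/5}$. Then, with probability at least $1-7T\exp\{-(n/\Gamma)^{1/5}\}$,*
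$$
\|\widehat\beta_t-\beta_t^*\|\le C\Big(\frac{\Gamma}{n\min\{d_t,M\}}\Big)^{2/5}\ \text{ for all }t,
\qquad
\frac1T\sum_{t=1}^T\|\widehat\beta_t-\beta_t^*\|^2\le C\Big(\frac\Gamma{nM}\Big)^{4/5}.
$$
*The constants $c,C>0$ depend only on $f_0,\eta,B$.*

To see this, we may assume $n\ge\Gamma$ and take $u=(n/\Gamma)^{1/5}$. Then $\psi(h)\le2(\Gamma/(nh))^{2/5}$ for $h\ge1$, which gives $h_\lambda\ge M/4$. Condition (4) holds for $\mathcal K_\infty$ because $\psi(1)+\lambda/m\le3(\Gamma/n)^{2/5}$ and $r_0\ge B/(C\sqrt p)$. The first claim follows from (5) and a union bound. The second follows because the sum of $\min\{d_t,M\}^{-4/5}$ over a phase of length $m$ is at most $mM^{-4/5}+10M^{1/5}\le11mM^{-4/5}$.

These rates cannot be improved, even when the changepoints are known.

**Theorem 3.** *In the same spline model, let $\tau=1/2$, let $B\ge5$ and let the errors be independent standard normal. Divide the $T$ dates into known consecutive blocks of length $M$, and let $\Theta$ be the set of sequences in $\mathcal K_B$ that are constant on each block. There is a universal $c>0$ such that, for every estimator $\widetilde\beta$ and every $t$,*
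$$
\sup_{\Theta}\ \mathbb P\Big[\|\widetilde\beta_t-\beta_t^*\|\ge c\min\Big\{\sqrt{\frac p{nM}},\ (nM)^{-2/5}\Big\}\Big]\ge\frac18 .
$$
*The same bound holds for the loss $(T^{-1}\sum_t\|\widetilde\beta_t-\beta_t^*\|^2)^{1/2}$.*

Consequently, in this model the estimator over $\mathcal K_B$ with $\lambda=M\psi(M)$ attains the minimax rate at every date in the middle half of a block. This holds for all $n$, $M$, $T$ and all admissible numbers of knots.

## 5. Conclusion

At a date inside a phase, the constrained quantile fused LASSO performs as well, up to a constant, as the best procedure that knows the phase. Once $p$ exceeds $(nm)^{1/5}$, further knots do not worsen the rate.

Three limitations remain. The optimal penalty depends on the phase length, and no data-driven choice is analysed. Without price bounds, condition (4) restricts the spline dimension to order $n^{4/5}$. The results concern estimation of the curve, and do not assert that the estimated jumps coincide with the true changepoints.

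## Appendix A. Proof of Theorem 1

The letter $C$ denotes constants with the dependence stated in the theorem. From (3), for $a\ge1$ and $j\ge0$,
$$
a^{-1/2}\psi(h)\le\psi(ah)\le a^{-2/5}\psi(h),\qquad \psi_{u+j}\le\sqrt{1+j}\,\psi_u .
$$
In particular, $\psi(h)$ decreases and $h\psi(h)$ increases to infinity.

We first work on the compact convex set
$$
\mathcal C=\{v:\ \beta^*+v\in\mathcal K,\ \max_i|\mathbf x_i^\top v|\le B\},
$$
which contains zero. By (B1), (B2) and Fubini's theorem, for $s\in S$ and $v\in\mathcal C$,
$$
\bar\ell(v):=\mathbb E\ell_s(v)=\frac1n\sum_i\int_0^{\mathbf x_i^\top v}(F_i(y)-\tau)\,dy\ \ge\ \kappa\|v\|^2, \tag{A.1}
$$
where $\kappa=\frac12c_0f_0\min\{1,\eta/B\}$.

A *path on $J\subset S$* is a sequence with values in $\mathcal C$ that vanishes outside $J$. For such a path put
$$
Z(v)=\sum_{s\in S}\big[\bar\ell(v_s)-\ell_s(v_s)\big].
$$
Call an interval $J$ *$(h,\sigma)$-regular* if
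$$
|Z(v)|\le h\,\sigma^{1/2}\max\{V(v),\sigma\}^{3/2}\qquad\text{for every path $v$ on }J. \tag{A.2}
$$

We use three published facts, in which $\mathcal N$ denotes a covering number. Requiring the centres to lie in the covered set only changes the constants.

- **(F1)** ([12, Theorem 8.1.6].) Let a continuous process on a compact metric space $(\mathcal V,D)$ satisfy $\mathbb Ee^{\xi(Z(v)-Z(v'))}\le e^{\xi^2A^2D(v,v')^2}$ for all real $\xi$. Then, with probability at least $1-2e^{-y}$,
$$
\sup_{v,v'}|Z(v)-Z(v')|\le CA\Big(\int_0^\infty\sqrt{\log\mathcal N(\epsilon,\mathcal V,D)}\,d\epsilon+\sqrt y\,\operatorname{diam}\mathcal V\Big).
$$
- **(F2)** ([13, Theorem 2.7.5].) For any probability measure $Q$ on $\mathbb R$, the monotone functions with values in $[0,R]$ have $\log\mathcal N(\epsilon)\le CR/\epsilon$ in $L_2(Q)$.
- **(F3)** ([14]; [15, Theorem 3.1].) The convex functions from $[0,1]$ to $[-R,R]$ have $\log\mathcal N(\epsilon)\le C(R/\epsilon)^{1/2}$ in $L_2[0,1]$.

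**Lemma 2.** *There is $C_1\ge1$ such that any fixed interval $J\subset S$ with $|J|\le h$ is $(h,C_1\psi_u(h))$-regular with probability at least $1-e^{-u}$.*

*Proof.* For $0<\epsilon\le R$, let $\mathcal H(\epsilon)$ be the logarithm of the covering number of $\{v\in\mathcal C:\|v\|\le R\}$. The volume bound gives $\mathcal H(\epsilon)\le p\log(3R/\epsilon)$.

Under (B4) we also have $\mathcal H(\epsilon)\le C\epsilon^{-1/2}$. To see this, rescale the strikes so that $x_1=0$ and $x_n=1$. Let $\pi_v$ be the piecewise linear interpolant of the points $(x_i,\mathbf x_i^\top(\beta^*+v))$. It is convex and bounded by $2B$. A linear function with end values $a,b$ has mean square $(a^2+ab+b^2)/3\ge(a^2+b^2)/6$, so
$$
\|\pi_v-\pi_{v'}\|_{L_2}^2\ge c_0c_1\|v-v'\|^2/6 .
$$
Separated points therefore have separated interpolants, and (F3) gives the claim.

Let $\mathcal V_R$ be the set of paths on $J$ with $V(v)\le R$, equipped with $D(v,v')^2=|J|^{-1}\sum_{s\in J}\|v_s-v_s'\|^2$. Its diameter is at most $R$. We cover it through the cumulative variation; see [6, 16] for related entropy bounds.

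For $v\in\mathcal V_R$, the function $g(s)=\sum_{s'\le s}\|v_{s'}-v_{s'-1}\|$ is monotone with values in $[0,R]$, and $\|v_s-v_{s'}\|\le|g(s)-g(s')|$. By (F2) and rounding, there is a fixed family of at most $e^{CR/\epsilon}$ maps $j:J\to\{0,\dots,\lfloor R/\epsilon\rfloor\}$, one of which satisfies
$$
|J|^{-1}\sum_{s\in J}(g(s)-\epsilon j(s))^2\le4\epsilon^2 .
$$
For each level $l\in\{0,\dots,\lfloor R/\epsilon\rfloor\}$, choose $s_l\in J$ minimizing $|g(s)-\epsilon l|$. Choose $e_l$ within $\epsilon$ of $v_{s_l}$ from a fixed net of size $e^{\mathcal H(\epsilon)}$. Then
$$
\|v_s-e_{j(s)}\|\le|g(s)-g(s_{j(s)})|+\epsilon\le2|g(s)-\epsilon j(s)|+\epsilon .
$$
Counting the choices of $j$ and $(e_l)$ gives
$$
\log\mathcal N(5\epsilon,\mathcal V_R,D)\le C(R/\epsilon)\{1+\mathcal H(\epsilon)\}.
$$
Hence the entropy integral in (F1) is at most $CR\sqrt p$. Under (B4) it is also at most $C(R+R^{3/4})$, since $\epsilon^{-3/4}$ is integrable at zero.

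Put $N=nh/\Gamma$. The function $y\mapsto\rho_\tau(y-a)-\rho_\tau(y-b)$ has oscillation $|a-b|$. Thus (B3), independence over $i$ and (B2) give
$$
\log\mathbb Ee^{\xi(Z(v)-Z(v'))}\le\frac{\xi^2\Gamma}{8n^2}\sum_{s,i}\big(\mathbf x_i^\top(v_s-v_s')\big)^2\le\frac{\xi^2C_0h^2}{8N}D(v,v')^2 .
$$
Let $R\ge\psi(h)$ and $y\ge u$. If the minimum in (3) equals $N^{-2/5}$, then $R\ge N^{-2/5}$, and so $N^{-1/2}R^{3/4}\le RN^{-2/5}$. Whichever entry attains the minimum, (F1) and $Z(0)=0$ therefore yield
$$
\sup_{\mathcal V_R}|Z|\le ChR\,\psi(h)\sqrt{y/u}
$$
with probability at least $1-2e^{-y}$.

Apply this with $R=2^l\psi(h)$ and $y=3\cdot2^lu$ for $l=0,1,\dots$. The failure probabilities sum to at most $e^{-u}$. For each path, the smallest of these radii with $V(v)\le R$ gives $|Z(v)|\le Ch\psi(h)^{1/2}\max\{V(v),\psi(h)\}^{3/2}$. This implies (A.2) with $C_1=\max\{1,C^2\}$. ∎

The next lemma is a discrete form of the blow-up argument used for interior estimates of Keller–Osserman type.

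**Lemma 3.** *Let $w_1,\dots,w_L\ge0$ and $\delta>0$ satisfy $\sum_{i\le j}w_i^2\le L\delta^{1/2}(w_j+\delta)^{3/2}$ for all $j\le L$. Then $\min_jw_j\le306\,\delta$.*

*Proof.* By scaling, take $\delta=1$, and assume $w=\min_jw_j\ge1$. Then $Q_j=L^{-1}\sum_{i\le j}w_i^2\le(2w_j)^{3/2}$. If $L=1$, this gives $w\le8$.

If $L\ge2$, then $Q_j-Q_{j-1}=w_j^2/L\ge Q_j^{4/3}/(4L)$ for $j\ge2$. By convexity,
$$
Q_{j-1}^{-1/3}-Q_j^{-1/3}\ge\tfrac13Q_j^{-4/3}(Q_j-Q_{j-1})\ge\frac1{12L}.
$$
Summing over the at least $L/3$ indices $j>\lceil L/2\rceil$ gives $w^2/2\le Q_{\lceil L/2\rceil}\le36^3$. ∎

We now show that the error is small somewhere in a window around $t$, and then transfer this bound to $t$.

**Step 1: the window and the event.** Let $H_\lambda$ be the largest integer $h\ge1$ with $2C_1h\psi(h)\le\lambda$, or $H_\lambda=1$ if there is none. Put
$$
H=\min\{m,H_\lambda\},\qquad\sigma=C_1\psi(H),\qquad k_0=\min\{d,\lceil H/2\rceil\}.
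$$
Then either $H=1$ or $2H\sigma\le\lambda$.

By maximality, $\lambda<4C_1H_\lambda\psi(H_\lambda)$. The scaling of $\psi$ then gives $h_\lambda\le16C_1^2H_\lambda$, and hence $\psi(H_\lambda)\le4C_1\psi(h_\lambda)$. Since $k_0\ge\min\{d,H_\lambda\}/2$, we obtain
$$
\lambda/H\le\lambda/m+C\psi(h_\lambda),\qquad\psi(k_0)\le C\{\psi(d)+\psi(h_\lambda)\}. \tag{A.3}
$$
As $2k_0-1\le H\le m$, there is an interval $W$ of length $H$ with $[t-k_0+1,t+k_0-1]\subset W\subset S$.

We consider three pairs $(t_0,k)$, namely $(t,k_0)$, $(\min W,1)$ and $(\max W,1)$. For each pair and each $j\ge0$ let
$$
J_j=\{s\in W:|s-t_0|<2^jk\},\qquad\sigma_j=C_1\psi_{u+j}(2^{j+1}k)\le C2^{-j/5}\psi(k).
$$
Let $\Omega$ be the event that $W$ is $(H,\sigma)$-regular and that, for all three pairs, every $J_j$ is $(2^{j+1}k,\sigma_j)$-regular. By Lemma 2,
$$
\mathbb P(\Omega^c)\le e^{-u}+3\sum_{j\ge0}e^{-u-j}\le7e^{-u}.
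$$

The rest of the proof is deterministic on $\Omega$. Let $\theta$ be any minimizer of $\Phi$ over $\mathcal C^W$, for any frozen values outside $W$. For $s\in W$ and $I=[a,b]\subset W$ define
$$
z_s=(\bar\ell(\theta_s)/\kappa)^{1/2}\ge\|\theta_s\|,\qquad z(I)=\max\{z_a,z_b\},\qquad\mu(I)=\min_{s\in I}z_s^2 .
$$

**Step 2: the ends of an interval control its interior.** We claim that for every interval $I\subset W$,
$$
V(\theta1_I)\le\max\{8z(I),\sigma\}. \tag{A.4}
$$
This is immediate if $H=1$. Otherwise, suppose $V=V(\theta1_I)>\sigma$ and put $\gamma=\sigma/V$. Then $\gamma\theta1_I$ is a path on $W$ with variation $\sigma$. Convexity, $\ell_s(0)=0$, $\bar\ell\ge0$ and the regularity of $W$ give
$$
\sum_{s\in I}\ell_s(\theta_s)\ge\gamma^{-1}\sum_{s\in I}\ell_s(\gamma\theta_s)\ge-\gamma^{-1}H\sigma^2=-H\sigma V\ge-\lambda V/2 .
$$
Lemma 1(a) now yields $\lambda V/2\le4\lambda z(I)$. Since $\lambda>0$ in this case, (A.4) follows.

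**Step 3: the error is small somewhere.** Put $\delta_0=\sigma+\lambda/H$. By Lemma 1(a), (A.2) and (A.4), for every interval $I\subset W$,
$$
\kappa\sum_{s\in I}z_s^2\le4\lambda z(I)+Z(\theta1_I)\le CH\delta_0^{1/2}(z(I)+\delta_0)^{3/2}.
$$
Let $t_1$ be a middle date of $W$. Apply Lemma 3 to $w_j=z([t_1-j+1,t_1+j-1])$ for $1\le j\le L=\lceil H/2\rceil$, with $\delta$ a large multiple of $\delta_0$. This is allowed because these intervals are nested and no two share an end, so $\sum_{i\le j}w_i^2$ is at most the sum of $z_s^2$ over the $j$th interval. We obtain an interval $I$ centred at $t_1$ with $z(I)\le C\delta_0$. In particular,
$$
\mu(W)\le C\delta_0^2. \tag{A.5}
$$

**Step 4: transfer to a prescribed date.** Fix one of the three pairs $(t_0,k)$. Note that $J_0=[t_0-k+1,t_0+k-1]$ and $\sigma\le C_1\psi(k)$. Put $G(y)=\psi(k)^{1/2}(y+\psi(k))^{3/2}$.

Let $I\subset J_j$ be an interval, and let $s_0$ minimize $z_s$ over $I$. By Lemma 1(b),
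$$
\kappa\sum_{s\in I}(z_s^2-\mu(I))\le Z(\theta1_I)-Z(\theta_{s_0}1_I).
$$
Both paths on the right have variation at most $V(\theta1_I)$. The regularity of $J_j$ and (A.4) therefore give
$$
\sum_{s\in I}(z_s^2-\mu(I))\le C\,2^{9j/10}\,k\,G(z(I)). \tag{A.6}
$$

Next we show that every interval $I=[a,b]\subset J_0$ with $|I|\ge k/2$ satisfies
$$
\mu(I)\le\mu(W)+CG(z(I)). \tag{A.7}
$$
By symmetry, assume that $\mu(W)$ is attained in $W\cap[a,\infty)$. Put $I_0=I$ and $I_j=J_j\cap[a,\infty)$ for $j\ge1$. These intervals increase, and $\mu(I_j)=\mu(W)$ for large $j$.

Suppose $\mu(I_{j+1})<\mu(I_j)$, and let $b'$ minimize $z_s$ over $I_{j+1}$. Then $b'$ lies to the right of $I_j$. For $j\ge1$ this forces $I_j=[a,t_0+2^jk-1]$, so $|I_j|\ge2^{j-1}k$. For $j=0$ the same bound holds by assumption.

The interval $I'=[a,b']$ satisfies
$$
I_j\subset I'\subset J_{j+1},\qquad\mu(I')=\mu(I_{j+1}),\qquad z(I')=z_a\le z(I).
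$$
Apply (A.6) to $I'$. All summands are nonnegative, so we may keep only those with $s\in I_j$. This gives
$$
\mu(I_j)-\mu(I_{j+1})\le C2^{-j/10}G(z(I)).
$$
Summing over $j$ proves (A.7).

Put $\delta_1=\psi(k)+\lambda/H$. Combining (A.5), (A.7) and (A.6) with $j=0$, every interval $I\subset J_0$ with $|I|\ge k/2$ satisfies
$$
\sum_{s\in I}z_s^2\le Ck\,\delta_1^{1/2}(z(I)+\delta_1)^{3/2}.
$$
The intervals $[t_0-j+1,t_0+j-1]$ with $\lceil k/2\rceil\le j\le k$ qualify, and there are at least $k/2$ of them. Lemma 3, applied as in Step 3, shows that one of them satisfies
$$
z(I)\le C\{\psi(k)+\lambda/H\}. \tag{A.8}
$$

For the pair $(t,k_0)$, (A.8), (A.4) and (A.3) give
$$
\|\theta_t\|\le C\{\psi(d)+\psi(h_\lambda)+\lambda/m\}. \tag{A.9}
$$
For the other two pairs, the interval in (A.8) is a single end of $W$, so (A.8) bounds $z(W)$. Using (A.4) with $I=W$, (A.3) and $\psi(h_\lambda)\le\psi(1)$, we get
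$$
\max_{s\in W}\|\theta_s\|\le\bar r:=C\{\psi(1)+\lambda/m\}. \tag{A.10}
$$

**Step 5: removing the truncation.** Let $\widehat\beta$ minimize (2), and freeze the values $\widehat\beta_s-\beta^*$ outside $W$. Then $\widehat\theta=(\widehat\beta_s-\beta^*)_{s\in W}$ minimizes $\Phi$ over $(\mathcal K-\beta^*)^W$. Let $\theta$ minimize $\Phi$ over the compact set $\mathcal C^W$. By (4), $\bar r<r_0$. By the definition of $r_0$, every $v\in\mathcal K-\beta^*$ with $\|v\|<r_0$ lies in $\mathcal C$.

Suppose $\widehat\theta\notin\mathcal C^W$. Then $\max_s\|\widehat\theta_s\|\ge r_0$, so the segment from $\theta$ to $\widehat\theta$ contains a point $\theta'$ with $\bar r<\max_s\|\theta_s'\|<r_0$. This point lies in $\mathcal C^W$. Since $\Phi$ is convex and $\Phi(\widehat\theta)\le\Phi(\theta)$, we have $\Phi(\theta')\le\Phi(\theta)$. Thus $\theta'$ is a minimizer over $\mathcal C^W$ that violates (A.10), a contradiction.

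Hence $\widehat\theta$ is itself a minimizer over $\mathcal C^W$, and (A.9) proves (5). Finally, if $\lambda=h\psi(h)$ with $d\le h\le m$, then $h_\lambda=h$ and $\lambda/m\le\psi(h)\le\psi(d)$. ∎

## Appendix B. Proof of Theorem 2

Take $W=S$ and $H=2k-1$. Here $\mathcal C=\mathcal K-\beta^*$, so there is no truncation. Define $\ell_s$ with $Y_{si}-\mathbf x_i^\top\beta^*$ in place of $\varepsilon_{si}$, and keep $\bar\ell$ as given by the integral in (A.1). Lemma 1 is unchanged.

Now $\mathbb E\ell_s$ is the same integral with $F_i(y-\mathbf x_i^\top(\beta_s^*-\beta^*))$ in place of $F_i(y)$. The Lipschitz condition and the Cauchy–Schwarz inequality give $|\mathbb E\ell_s(v)-\bar\ell(v)|\le f_1C_0\omega\|v\|$. Hence $|\mathbb EZ(v)|\le f_1C_0\omega HV(v)$ for every path on $W$.

The proof of Lemma 2 applies to $Z-\mathbb EZ$, because deterministic shifts do not change the oscillations used there. With probability at least $1-e^{-u}$, the window $W$ is therefore $(H,\sigma)$-regular with
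$$
\sigma=4\max\{C_1\psi(H),\ f_1C_0\omega\}.
$$
The condition on $\lambda$ ensures $2H\sigma\le\lambda$.

Steps 2 and 3 use only this regularity, this inequality, convexity, Lemma 1 and the lower bound on $\bar\ell$. They give an interval $I$ centred at $t$ with $z(I)\le C(\sigma+\lambda/H)\le C\lambda/k$. The claim follows from (A.4). ∎

## Appendix C. Proof of Theorem 3

We use the standard construction of small perturbations of a strictly convex function (compare [10, 15]), carried out inside the spline space. Put
$$
N=nM,\qquad\Delta=\frac1q\max\{1,\lfloor qN^{-1/5}/3\rfloor\},\qquad a=\tfrac12\min\{\Delta^2,(N\Delta)^{-1/2}\}.
$$
Then $N^{-1/5}/6\le\Delta\le\max\{1/q,N^{-1/5}/3\}\le1/3$. It follows that $a\ge c\min\{\sqrt{p/N},N^{-2/5}\}$. Also, $k=\lfloor1/(3\Delta)\rfloor\ge1/(6\Delta)$.

Let $b$ be the cardinal quadratic B-spline supported on $[0,3]$. It satisfies $0\le b\le3/4$, $|b'|\le1$ and $|b''|\le2$, and $b\ge1/2$ on $[1,2]$. For $\alpha\in\{0,1\}^k$ define $\beta^\alpha$ by
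$$
P_{\beta^\alpha}(x)=(2-x)^2+a\sum_{j=0}^{k-1}\alpha_jb_j(x),\qquad b_j(x)=b(x/\Delta-3j).
$$
These functions are in the spline space because $q\Delta$ is an integer. The supports of the $b_j$ have disjoint interiors and $a\le\Delta^2/2$. So the functions are convex and decreasing with values in $[0,5]$, and $\beta^\alpha\in\mathcal K_B$. Since $n\Delta\ge1$, counting strikes gives
$$
\Delta/8\le n^{-1}\sum_ib_j(x_i)^2\le4\Delta .
$$

Use $\beta^\alpha$ on the block containing $t$, and a fixed element of $\mathcal K_B$ elsewhere. If $\alpha$ and $\alpha'$ differ in one coordinate, the Kullback–Leibler divergence between the two laws is at most $2Na^2\Delta\le1/2$. Under this bound, Assouad's lemma [17, Theorem 2.12] states that every estimator $\widehat\alpha$ has expected Hamming error at least $k/4$ for some $\alpha$. The Hamming error never exceeds $k$, so it is at least $k/8$ with probability at least $1/8$.

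Let $\beta^{\widehat\alpha}$ be a member of the family nearest to $\widetilde\beta_t$. On the event just described,
$$
\|\widetilde\beta_t-\beta^\alpha\|^2\ge\frac14\|\beta^{\widehat\alpha}-\beta^\alpha\|^2\ge\frac14\cdot a^2\cdot\frac\Delta8\cdot\frac k8\ge\frac{a^2}{1536}.
$$
This proves the first claim.

For the averaged loss, use a separate $\alpha$ on each of the $T/M$ blocks and choose the nearest sequence in the averaged norm. The cube now has $kT/M$ coordinates and the divergence bound is unchanged. Each wrong coordinate contributes at least $(M/T)a^2\Delta/8$ to the squared distance, so the same bound follows. ∎
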